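# Depth doubles the information-theoretic limit of learning equal-variance Gaussian Bayesian networks with weak edges

Claude

*Autonomous unpublished manuscript*

We find the number of samples needed to recover the graph of an equal-variance Gaussian Bayesian network with weak edges, including the leading constant. Consider networks on $M$ nodes in which each node has at most $S$ parents and at most $A\le M$ ancestors, and each edge weight has magnitude at least $\beta$. Assume that the covariance of any $2S$ nodes has least eigenvalue at least $1/\kappa$ in units of the noise variance, where $\kappa\ge2$. When $M$ and $S$ are large and $(S+\kappa)\beta^2$ is small, minimax recovery has a sharp threshold at $8\beta^{-4}\log(MA)$ samples. Shallow networks therefore need $8\beta^{-4}\log M$ samples, and networks of logarithmic depth need twice as many. The lower bound holds even if the skeleton is known. If instead the Markov equivalence class is known and $S=M^{o(1)}$, the cost of depth disappears. For the zero-mean averaging networks of Ghoshal and Honorio on general DAGs, the sample complexity is $\Theta(S^4\log M)$ for large $S\le M/2$.

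## 1 Introduction

**Motivation:** Ghoshal and Honorio [1] proved lower bounds of order $M$ and $S\log M$ for learning non-sparse and sparse Bayesian networks. Their networks are arranged in known layers. They closed by asking for bounds on general directed acyclic graphs (DAGs) and for sharp phase transitions. We answer both questions for Gaussian networks with equal noise variances and weak edges. This regime contains the zero-mean Gaussian networks of [1] with large in-degree, since a node that averages $S$ parents gives each of them weight $1/S$.

**Comparison with layered networks:** The bounds of [1] are expressed through parameters of the local conditional distributions, and they decrease as layers are added. On general DAGs, a global quantity enters the threshold: the number of ancestor–descendant pairs, which is at most $MA$. Two families with the same local parameters can have thresholds that differ by a factor of two, and the deeper family is the harder one.

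**Contribution:** All results below assume equal noise variances, large $M$ and $S$, and small $(S+\kappa)\beta^2$.

- (I) The threshold for exact recovery is $8\beta^{-4}\log(MA)$ for every $1\le A\le M$. The hard networks have a common skeleton, bounded degree, weights of order $\beta$, and covariance close to the identity.
- (II) If the Markov equivalence class is given and $S=M^{o(1)}$, the threshold is $8\beta^{-4}\log M$ at every depth. Thus the factor of two is the cost of not knowing the v-structures.
- (III) Zero-mean averaging networks on general DAGs need $\Theta(S^4\log M)$ samples for $S\le M/2$. At any fixed depth of at least three, with $S=M^{o(1)}$, the threshold is $8S^4\log M$.

The main new ingredient is a Gaussian network that can be run in many directions. It has $2d$ distinguished nodes. Any $d$ of them can serve as inputs from which all other nodes are generated with unit noise, and every choice yields exactly the same joint distribution.

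**Outline:** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the threshold, Section 5 draws consequences, and Section 6 lists what remains open. Complete proofs are in the Appendix.

## 2 Related Work

The conference version [2] of [1] extends the lower bounds to general DAGs, with order $S\log M+S^2/M$, and again asks for sharp thresholds. Peters and Bühlmann [3] showed that equal noise variances make a Gaussian DAG identifiable. Ghoshal and Honorio [4] recover the ordering from the bottom up, and Chen, Drton and Wang [5] recover it from the top down. Gao, Tai and Aragam [6] obtained the rate $S\log(M/S)$ when the minimum weight and the condition number are treated as constants.

Two papers are closest to this one. Daskalakis, Kandiros and Yao [7] proved that order $\beta^{-4}\log M$ samples are necessary, and that order $S\beta^{-4}\log(M/S)$ samples suffice to find an ordering. Shin, Kang, Lee and Park [8] gave a polynomial-time method that uses $O((S\beta^{-2}+\beta^{-4})\log M)$ samples when $\beta\le1$ and the spectrum of the covariance is bounded above and below. For well-conditioned networks with weak edges, the order $\beta^{-4}\log M$ is therefore known. These results leave the constant unspecified and show no dependence on depth.

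Our upper bound uses the ordering algorithm and the variance gap of [5], followed by a subset-selection argument in the style of Wainwright [9]. Our lower bound uses the change of measure of Shannon, Gallager and Berlekamp [10], and the standard representation of two overlapping distributions by an erasure channel. One step of the construction makes several matrices have the same Cholesky pivots. Khina, Livni, Hitron and Erez [11] study a related equalization problem for communication channels, though we do not use their results. Section 5.2 relies on a theorem of Hauser and Bühlmann [12].

## 3 Problem Formulation

A network consists of a DAG $G$ on $M$ nodes, with parent sets $\pi_i$, and equations
$$X_i=\sum_{j\in\pi_i}B_{ij}X_j+\varepsilon_i,\qquad \varepsilon_1,\dots,\varepsilon_M\ \text{i.i.d. }\mathcal N(0,1).\tag{1}$$
The common noise variance has been scaled to one. We write $\Sigma$ for the covariance of $X$. The *depth* is the largest number of nodes on a directed path. A set is *ancestral* if it contains the parents of all its members. Logarithms are natural.

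Let $\mathcal F_{M,S,A}(\beta,\kappa)$ be the family of networks such that:

1. each node has at most $S$ parents and at most $A$ ancestors other than itself;
2. $|B_{ij}|\ge\beta$ for all $j\in\pi_i$;
3. every principal submatrix of $\Sigma$ of order at most $2S$ has least eigenvalue at least $1/\kappa$.

The learner knows the family, observes $N$ independent samples, and must output $G$.

For upper bounds we use a two-stage estimator. Let $R_i(T)$ be the mean squared residual of the least-squares regression of $X_i$ on $X_T$.

- *Ordering* [5]. Start from $W=\emptyset$. Repeatedly append the node $j\notin W$ that minimizes $\min\{R_j(T):T\subseteq W,\ |T|\le S\}$.
- *Parents.* For each $i$, minimize $R_i(T)+\beta^2|T|/(8\kappa)$ over sets $T$ of at most $S$ nodes that precede $i$.

For lower bounds we assemble networks from the following parts.

**Definition (Junction).** A junction has a finite set of nodes, some of which are *ports*; the others are *internal*. Port $t$ has a *charge* $q_t>0$. Certain sets of ports are called *states*. In state $J$, the ports in $J$ are *outputs* and the other ports are *inputs*. For each sufficiently small $\rho>0$, there is a single centered nondegenerate Gaussian law $Q_\rho$ on the nodes with the following properties.

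- (J1) The ports are independent, and port $t$ has variance $\exp(\rho^2q_t)$.
- (J2) For each state there is a DAG in which the inputs have no parents, and equations of the form (1) on this DAG generate the conditional law of all other nodes given the inputs.
- (J3) These DAGs have a common skeleton. Their weights have magnitudes in $[c\rho,c'\rho]$, where $c,c'>0$ do not depend on $\rho$.

## 4 Main Results

We begin with the construction behind the lower bound.

**Lemma 1 (Balanced junction).** *For every $d\ge1$ there is a junction with $2d$ ports of charge one whose states are all the sets of $d$ ports.*

This is consistent with identifiability [3]. The inputs have variance greater than one, so a junction alone is not a network of the form (1).

**Theorem 1 (Sharp threshold for structure recovery).** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Suppose that*
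$$M\ge C,\quad S\ge C,\quad \kappa\ge2,\quad (S+\kappa)\beta^2\le 1/C,\quad 1\le A\le M,\tag{2}$$
*and let $N_*=8\beta^{-4}\log(MA)$.*

- *(A) There is a finite ensemble in $\mathcal F_{M,S,A}(\beta,\kappa)$ such that, for a uniformly random member and $N\le(1-\delta)N_*$, every estimator recovers $G$ with probability at most $\delta$. The members have a common skeleton, degree at most $C$, depth at most $C\log M$, weights of magnitude at most $C\beta$, and $\|\Sigma-I\|\le C\beta$.*
- *(B) If $N\ge(1+\delta)N_*$, the two-stage estimator recovers $G$ with probability at least $1-\delta$ for every network in $\mathcal F_{M,S,A}(\beta,\kappa)$.*

*Proof Sketch.* The ordering stage succeeds unless the empirical noise variance of some node exceeds that of one of its descendants by about $\beta^2$. For one pair, this has probability about $\exp(-N\beta^4/8)$. There are at most $MA$ pairs, which leads to (B).

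For (A), we need nearly $MA$ pairs that each correspond to a competing network. We place a balanced junction at each internal vertex of a $2d$-regular tree and a short path at each leaf. Every orientation with $d$ incoming edges at each internal vertex defines a network. Reversing a directed path between two leaves changes the distribution only at those leaves. When $d$ is large, a random orientation of a tree with $m$ leaves has nearly $m^2$ such paths on average, on the logarithmic scale. $\square$

In place of Fano's inequality, we bound the overlap $\int\min(P,P')=1-\mathrm{TV}(P,P')$ of two distributions.

**Lemma 2 (Overlap bound).** *Fix $\alpha>0$ and a dimension. Let $P_0,P_1$ be centered Gaussian laws whose precision matrices satisfy $\Theta_s=I+O(\beta)$ and $\|\Theta_1-\Theta_0\|_F^2\le(\alpha+O(\beta))\beta^4$ as $\beta\to0$. Then, uniformly in $N$,*
$$\int\min(P_0^{\otimes N},P_1^{\otimes N})\ge\exp\Big(-\frac{\alpha+O(\beta)}{16}N\beta^4-O\big(\sqrt{N\beta^4}\big)\Big).$$

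For disjoint edges, this gives the bound of order $\beta^{-4}\log M$ from [7] with an explicit constant.

**Lemma 3 (Independent edges).** *Fix $\delta\in(0,1)$. Take at least $M/4$ disjoint edges of weight $\beta$, with independent uniformly random directions. If $M$ and $1/\beta$ are large enough and $N\le(1-\delta)8\beta^{-4}\log M$, every estimator finds all the directions with probability at most $\delta$.*

Table 1 collects the thresholds obtained here and in the next section.

| Given to the learner | Shallow networks | Unrestricted depth |
|---|---|---|
| Nothing | 8 | 16 |
| Skeleton | 8 | 16 |
| Markov equivalence class | 8 | 8 |
| A topological ordering | 0 | 0 |

Table 1: Limit of the minimax sample size divided by $\beta^{-4}\log M$, as $M,S\to\infty$ with $S=M^{o(1)}$, $\kappa\ge2$ and $(S+\kappa)\beta^2\to0$. "Shallow" means depth at most $L$, where $L\ge2$ and $L\log S=o(\log M)$. The last row follows from (7) in the Appendix.

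## 5 Implications for Particular Families of Networks

### 5.1 Networks of Limited Depth

**Corollary 1 (Cost of depth).** *Assume (2), and consider the networks of depth at most $L$ in $\mathcal F_{M,S,M}(\beta,\kappa)$.*

- *If $2\le L\le\delta\log M/\log S$, the number of samples needed for success probability $1-\delta$, with $\delta<1/2$, lies between $(1-\delta)8\beta^{-4}\log M$ and $\lceil(1+\delta)^2\,8\beta^{-4}\log M\rceil$.*
- *If $L\ge C\log M$, it lies between $(1-\delta)16\beta^{-4}\log M$ and $\lceil(1+\delta)16\beta^{-4}\log M\rceil$.*

**Remarks:** The two families have the same in-degree bound, minimum weight, noise variance and eigenvalue bound. No formula in $M$ and these parameters alone can give both thresholds. The estimator needs neither $L$ nor $A$ as input.

### 5.2 Networks with a Known Markov Equivalence Class

Two DAGs are Markov equivalent when they have the same skeleton and v-structures. The hard networks in Theorem 1 share a skeleton, so revealing it does not lower the threshold. Revealing the v-structures as well does.

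**Theorem 2 (Known equivalence class).** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds under (2). Suppose the network lies in $\mathcal F_{M,S,A}(\beta,\kappa)$ and the learner is given the Markov equivalence class of $G$.*

- *(A) If $N\le(1-\delta)8\beta^{-4}\log M$, every estimator has worst-case success probability at most $\delta$.*
- *(B) If $N\ge(1+\delta)8\beta^{-4}\log(MS)$, some estimator has worst-case success probability at least $1-\delta$.*

**Remarks:** Within an equivalence class, each node has to be compared with at most $S$ of its ancestors. The $MA$ comparisons in Theorem 1 are replaced by $MS$ comparisons.

### 5.3 Gaussian Averaging Networks

In the Gaussian model of [1], each node is the average of its parents plus noise, so $B_{ij}=1/|\pi_i|$. We take the roots to have mean zero and allow any DAG.

**Corollary 2 (Averaging networks).** *For every $\delta\in(0,1)$ there is a constant $C'$ such that the following holds for zero-mean averaging networks of in-degree at most $S$, where $S,M\ge C'$.*

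- *(A) If $S\le M/2$ and $N\le(1-\delta)8S^4\log M$, every estimator has worst-case success probability at most $\delta$, already at depth three.*
- *(B) If each node has at most $A$ ancestors, $1\le A\le M$, and $N\ge(1+\delta)8S^4\log(MA)$, the two-stage estimator succeeds with probability at least $1-\delta$.*

**Remarks:** At any fixed depth $L\ge3$, with $S\to\infty$ and $S=M^{o(1)}$, the threshold is $8S^4\log M$. Without a sparsity constraint the sample complexity is $\Theta(M^4\log M)$: use $S=\lfloor M/2\rfloor$ in (A) and $S=M$ in (B). Passing to general DAGs therefore raises the bounds $S\log M$ and $M$ of [1] to $S^4\log M$ and $M^4\log M$, and these orders cannot be raised further. Given an ordering, $O(S^3\log M)$ samples suffice by (7). Finding the ordering is thus the dominant cost.

## 6 Conclusion

For equal-variance Gaussian networks under the weak-edge conditions (2), exact recovery has threshold $8\beta^{-4}\log(MA)$. Three cases remain open.

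- Our construction needs an in-degree bound that grows very quickly as $\delta\to0$. We have not determined the constant for deep networks of small fixed in-degree, such as $S=2$.
- The junctions use signed weights. For deep averaging networks, we only place the constant between 8 and 16.
- We do not treat fixed $\beta$ or the discrete networks of [1].

## Appendix

### Proofs for Main Results

Condition (2) implies $\beta\le1/C$. By choosing $C$ last, we may take $M$ and $1/\beta$ as large as we need in terms of $\delta$.

***Proof of Theorem 1(A).*** All constants in this proof depend only on $\delta$. Fix $k=2d$ with $k-1\ge4^{4/\delta}$, and take the junction of Lemma 1. Set $\rho=K\beta$ with $K=\max(2,1/c)$, so that all its weights have magnitude at least $\beta$. Its ports have variance $v=\exp(K^2\beta^2)$. Let $\varphi$ be the density of $\mathcal N(0,v)$.

*Step 1: terminals.* Fix $\ell\ge2$ with $(K^2-1)^2/(\ell-1)\le\delta/8$. A *terminal* is a path $z_1,\dots,z_\ell,z_{\ell+1}=a$, with weight $b_j>0$ between $z_j$ and $z_{j+1}$. It carries two laws.

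- Under $P_1$, the path is directed from $z_1$ to $a$ and follows (1).
- Under $P_0$, we draw $a\sim\mathcal N(0,v)$ and generate $z_\ell,\dots,z_1$ by (1) along the reversed path.

Choose
$$b_j^2=\beta^2\Big(1+(K^2-1)\frac{j-1}{\ell-1}\Big)\quad(j<\ell),\qquad b_\ell^2=\frac{v-1}{\operatorname{Var}_{P_1}(z_\ell)}=K^2\beta^2+O(\beta^4).$$
Then $a$ has variance $v$ under both laws, and every $b_j\ge\beta$. Both precision matrices are tridiagonal, with off-diagonal entries $-b_j$. Their diagonals give
$$\Theta_1-\Theta_0=\operatorname{diag}\big(b_1^2,\ b_2^2-b_1^2,\ \dots,\ b_\ell^2-b_{\ell-1}^2,\ 1-v^{-1}-b_\ell^2\big).$$
The last entry is $O(\beta^4)$. Hence $\|\Theta_1-\Theta_0\|_F^2\le(1+\delta/8+O(\beta^2))\beta^4$.

For $N\le(1-\delta)N_*$, the exponent in Lemma 2 has magnitude at most $\tfrac12(1+\delta/4)(1-\delta)\log(MA)+O(\sqrt{\log(MA)})$. For large $M$, this gives
$$\int\min(P_0^{\otimes N},P_1^{\otimes N})\ge\omega:=(MA)^{-1/2+\delta/4}.\tag{3}$$

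*Step 2: one component.* Take a rooted tree whose internal vertices have degree $k$ and whose leaves are at distance $h\ge1$ from the root. It has $m=k(k-1)^{h-1}$ leaves. Put a port on each tree edge. At each internal vertex, put a copy of the junction on the incident ports. At each leaf, put a terminal whose node $a$ is the incident port. This uses at most $Dm$ nodes, for a constant $D\ge1$.

Call an orientation of the tree *balanced* if each internal vertex has $d$ outgoing edges. Given such an orientation, run each junction with its outgoing ports as outputs. At leaf $t$, direct the terminal towards its port if the tree edge leaves $t$, and away from its port otherwise. Write $s_t=1$ and $s_t=0$ for these two cases.

Every port is then generated exactly once. An oriented tree has no cycle, so we obtain a network of the form (1). Distinct orientations give distinct DAGs with the same skeleton.

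By (J1) and (J2), each junction contributes the factor
$$Q_\rho(\text{internal nodes, outputs}\mid\text{inputs})=Q_\rho(\text{internal nodes}\mid\text{ports})\prod_{\text{outputs }a}\varphi(a)$$
to the joint density. The density of the component is therefore
$$\prod_{\text{leaves }t}P_{s_t}(\text{terminal }t)\ \prod_{\text{other ports }a}\varphi(a)\ \prod_{\text{junctions}}Q_\rho(\text{internal nodes}\mid\text{ports}).\tag{4}$$
Only the first product depends on the orientation.

*Step 3: the ensemble.* Suppose first that $A<kD$. Then $(1-\delta)\log(MA)\le(1-\delta/2)\log M$ for large $M$. The claim follows from Lemma 3, applied with $\delta/2$ to $\lfloor M/2\rfloor$ disjoint edges.

Now suppose $A\ge kD$. Put $m_*=\min(A/D,1/\omega)$, which is at least $k$ for large $M$. Choose the largest $h$ with $m\le m_*$, so that $m\ge m_*/k$. Take
$$n_c=\lfloor M/(Dm)\rfloor\ge M/(2Dm)$$
disjoint components with independent, uniformly random balanced orientations. Leave the remaining nodes isolated.

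Each component has at most $A$ nodes and depth $O(h)=O(\log M)$. Degrees are bounded, and weights have magnitude between $\beta$ and $O(\beta)$. Thus $\|B\|=O(\beta)$ and $\|\Sigma-I\|=O(\beta)$. In particular $\Sigma\succeq I/2$, so the ensemble lies in $\mathcal F_{M,S,A}(\beta,\kappa)$.

*Step 4: erasures.* By (3), there are probability measures $P_*,P_0',P_1'$ with
$$P_s^{\otimes N}=\omega P_*+(1-\omega)P_s',\qquad s=0,1.$$
By (4), we can generate the data as follows. Independently of the orientation, *erase* each leaf with probability $\omega$, using independent coins. Draw the data of an erased terminal from $P_*$, and that of any other terminal from $P'_{s_t}$. Then draw the remaining data from a kernel that does not depend on the orientation. Reveal the erased set to the learner, which can only help.

In each component with at least two erased leaves, select the first two in a fixed order. Call the component *ambiguous* if the tree path between them is directed. Reversing this path preserves balance and ambiguity. It changes $s_t$ only at two erased leaves, so it also preserves the conditional law of the data.

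Given the erased set, an orientation with $Y$ ambiguous components is therefore one of $2^Y$ equally likely orientations with the same data law. Every estimator succeeds with probability at most
$$\mathbb E\,2^{-Y}=(1-p/2)^{n_c}\le e^{-n_cp/2},$$
where $p$ is the probability that a component is ambiguous.

*Step 5: counting.* Since $m\omega\le1$, a component has at least two erased leaves with probability at least
$$\binom m2\omega^2(1-\omega)^{m-2}\ge\frac{(m\omega)^2}{4e}.$$

Fix two leaves and reveal the orientation starting from the first. At each internal vertex, the remaining edges have $\binom{2d-1}{d}$ balanced completions, whichever way the edge already revealed points. The completion is therefore uniform at each step. A specified next edge continues in the same direction with probability $d/(2d-1)>1/2$.

The path has fewer than $2h$ internal vertices. It is thus directed with probability at least $4^{-h}\ge m^{-\delta/4}\ge M^{-\delta/4}$, where we used $m\ge(k-1)^h$. Since $A\le M$,
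$$Mm_*\omega^2=\min\big((MA)^{\delta/2}/D,\ M\omega\big)\ge M^{\delta/2}/D.$$
It follows that
$$n_cp\ge\frac{Mm\omega^2M^{-\delta/4}}{8eD}\ge\frac{M^{\delta/4}}{8ekD^2}.$$
The success probability is at most $\delta$ for large $M$. $\square$

For part (B), identify each variable with its vector of $N$ observations, and let $\|\cdot\|_N$ be the Euclidean norm divided by $\sqrt N$. Let $\Pi_T$ be the orthogonal projection onto the span of $X_T$. Put $\nu=(\log M)/N$ and $\gamma=4\sqrt{S\nu}$.

**Lemma 4 (Uniform regression bounds).** *If $M\ge3$ and $\gamma\le1/4$, the following hold together with probability at least $1-4/M$.*

- *(R1) Every linear combination $Y$ of at most $2S$ nodes satisfies $\|Y\|_N\ge(1-\gamma)\sqrt{\operatorname{Var}Y}$.*
- *(R2) For every $i$ and every set $T\not\ni i$ of at most $S$ non-descendants of $i$, with $U=T\cup\pi_i$ and $u=|T\triangle\pi_i|$,*
$$\|\Pi_U\varepsilon_i\|_N\le\gamma,\qquad\|(\Pi_U-\Pi_T)\varepsilon_i\|_N^2\le16u\nu,\qquad\|(\Pi_U-\Pi_{\pi_i})\varepsilon_i\|_N^2\le16u\nu.$$

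*Proof.* The least singular value of an $N\times r$ standard Gaussian matrix is below $\sqrt N-\sqrt r-x$ with probability at most $e^{-x^2/2}$ [13]. Whiten each nonempty set of at most $2S$ nodes, and take $x^2=6S\log M$. There are at most $M^{2S}$ such sets and $\sqrt2+\sqrt6<4$. So (R1) fails with probability at most $1/M$.

In (R2), $\varepsilon_i$ is independent of $X_U$. Given $X_U$, the three squared norms multiplied by $N$ are chi-squared, with at most $2S$, $u$ and $u$ degrees of freedom. We use $\Pr\{\chi_r^2>2r+3x\}\le e^{-x}$ [14]. For the first bound, take $x=4S\log M$ and sum over at most $M^{S+1}$ pairs $(i,T)$. For the other two, take $x=4u\log M$ and sum over at most $M^{u+1}$ pairs for each $u\ge1$; the case $u=0$ is trivial. Each of the three bounds fails with probability at most $1/M$. $\square$

***Proof of Theorem 1(B).*** Here $\nu\le\beta^4/8$, so $\gamma\le\beta\sqrt{2/C}$. We work on the event of Lemma 4 and put $\tau=(1-\delta/10)\beta^2$.

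*Step 1: the score gap.* Let $W$ be ancestral, let $j\notin W$ have a parent outside $W$, and let $T\subseteq W$ with $|T|\le S$. Then $T$ contains no descendant of $j$. Any residual of $X_j$ on $X_T$ has the form $\varepsilon_j+Y$, where
$$Y=\sum_{r\in\pi_j}B_{jr}X_r-\sum_{r\in T}c_rX_r .$$

Let $r$ be the topologically last parent of $j$ outside $W$. It is not an ancestor of any node of $W$, or of any other parent of $j$. Hence $\varepsilon_r$ has coefficient $B_{jr}$ in $Y$, and $\operatorname{Var}Y\ge\beta^2$. By (R1), $\|Y\|_N\ge(1-\gamma)\beta$. By (R2),
$$\|\varepsilon_j+Y\|_N^2\ge\|\varepsilon_j\|_N^2+\|Y\|_N\big(\|Y\|_N-2\gamma\big).$$
For large $C$ we obtain the first inequality below. The second holds for every $i$, by substituting the true coefficients:
$$R_j(T)\ge\|\varepsilon_j\|_N^2+\tau,\qquad R_i(\pi_i)\le\|\varepsilon_i\|_N^2.\tag{5}$$

*Step 2: comparing noise variances.* For one sample and $i\ne j$, we have $\mathbb E\exp(x(\varepsilon_i^2-\varepsilon_j^2))=(1-4x^2)^{-1/2}$ when $|x|<1/2$. Chernoff's bound with $x=\tau/4$ gives
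$$\Pr\{\|\varepsilon_i\|_N^2-\|\varepsilon_j\|_N^2\ge\tau\}\le\exp\big(-N\tau^2(1-\tau^2)/8\big).$$
For small $\beta$, we have $(1+\delta)(1-\delta/10)^2(1-\tau^2)\ge1+\delta/2$. Fix any list of at most $n_0$ ordered pairs, and suppose $N\ge(1+\delta)8\beta^{-4}\log n_0$. Then, with probability at least $1-n_0^{-\delta/2}$,
$$\|\varepsilon_i\|_N^2<\|\varepsilon_j\|_N^2+\tau\quad\text{for every listed pair }(i,j).\tag{6}$$
We list the pairs in which $i$ is an ancestor of $j$, and take $n_0=MA$.

*Step 3: the ordering.* Suppose the current set $W$ is ancestral and $j\notin W$ has a parent outside $W$. Then $j$ has an ancestor $i\notin W$ with $\pi_i\subseteq W$. By (5) and (6), $i$ has a strictly smaller score than $j$, so $j$ is not selected. By induction, the ordering is topological.

*Step 4: the parents.* Fix $i$ and a candidate set $T\ne\pi_i$. Write $X_i=Y+\varepsilon_i$, $U=T\cup\pi_i$, $a=|\pi_i\setminus T|$ and $b=|T\setminus\pi_i|$. Then
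$$R_i(T)-R_i(\pi_i)=\|(\Pi_U-\Pi_T)(Y+\varepsilon_i)\|_N^2-\|(\Pi_U-\Pi_{\pi_i})\varepsilon_i\|_N^2.$$
The vector $(\Pi_U-\Pi_T)Y=Y-\Pi_TY$ is a combination of $X_U$ with coefficient $B_{ij}$ on each $j\in\pi_i\setminus T$. Since (R1) is uniform over coefficients, its squared norm is at least $a\beta^2/(2\kappa)$.

Using $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$ and (R2), the penalized score of $T$ exceeds that of $\pi_i$ by at least
$$\frac{a\beta^2}{4\kappa}+\frac{(b-a)\beta^2}{8\kappa}-32(a+b)\nu=(a+b)\Big(\frac{\beta^2}{8\kappa}-32\nu\Big).$$
So on the event of Lemma 4, the second stage succeeds for every topological ordering whenever
$$N>256\max(\kappa\beta^{-2},S)\log M.\tag{7}$$
This holds under our assumptions. The total failure probability is at most $4/M+M^{-\delta/2}\le\delta$. $\square$

We prove Lemma 1 in two stages. The first handles families of states that satisfy no affine relation.

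**Lemma 5 (Affinely independent states).** *Let $\mathcal T$ be a finite set of ports with positive charges $q_t$. Let $\mathcal J$ be a nonempty family of subsets of $\mathcal T$ that have the same total charge and affinely independent indicator vectors. Then there is a junction with these ports and with states $\mathcal J$.*

*Proof.* Let $\sigma_1,\dots,\sigma_n$ list $\{\pm1\}^{\mathcal T}$. Put $\eta=\rho^2$ and $v_t=e^{\eta q_t}$. For unknowns $x_1,\dots,x_n\in\mathbb R^{\mathcal T}$, define
$$w_{rt}=\sigma_{rt}\sqrt{q_t/n}\;e^{x_{rt}/2},\qquad H_r=I+\eta\sum_{s\le r}w_sw_s^{\top}.$$
Write $H_r[J]$ for the principal submatrix on $J$.

*Step 1: equalizing the minors.* We claim that for small $\eta$ there is a choice $x=O(\eta)$ such that
$$H_n=\operatorname{diag}(v_t),\qquad\text{and for each }r,\ \det H_r[J]\text{ is the same for all }J\in\mathcal J.\tag{8}$$
Fix $J_0\in\mathcal J$ and consider the equations
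$$\eta^{-1}\big(\log\det H_r[J]-\log\det H_r[J_0]\big)=0\qquad(r<n,\ J\ne J_0),$$
$$\sum_rw_rw_r^\top-\operatorname{diag}\big((e^{\eta q_t}-1)/\eta\big)=0.$$
They imply (8), since equality of the total charges covers the case $r=n$. Their left sides extend smoothly to $\eta=0$ and vanish at $(\eta,x)=(0,0)$.

Define $\Lambda:\mathbb R^{\mathcal T}\to\mathbb R^{\mathcal J\setminus\{J_0\}}$ by $(\Lambda y)_J=\sum_{t\in J}q_ty_t-\sum_{t\in J_0}q_ty_t$. Affine independence makes $\Lambda$ surjective, and equality of charges gives $\Lambda\mathbf 1=0$. The derivative of the equations in $x$ at $(0,0)$ has three groups of components:
$$\frac1n\sum_{s\le r}\Lambda x_s\quad(r<n),\qquad\frac{q_t}n\sum_rx_{rt}\quad(t\in\mathcal T),\qquad\frac{\sqrt{q_tq_{t'}}}{2n}\sum_r\sigma_{rt}\sigma_{rt'}(x_{rt}+x_{rt'})\quad(t<t').$$

We show that this map is surjective. Choose $x_1,\dots,x_{n-1}$ to give the first group any desired values. Choose $x_n$ to do the same for the second group. Then add $\big(\sum_{t<t'}y_{tt'}\sigma_{rt}\sigma_{rt'}\big)\mathbf 1$ to each $x_r$, for arbitrary numbers $y_{tt'}$. This leaves the first group unchanged because $\Lambda\mathbf 1=0$. By orthogonality of characters, it leaves the second group unchanged and shifts entry $(t,t')$ of the third by $\sqrt{q_tq_{t'}}\,y_{tt'}$.

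The implicit function theorem now gives (8). Let $\theta_r=1+O(\rho^2)$ be the common value of $\det H_r[J]$, with $\theta_0=1$.

*Step 2: the law.* Let $g_t$ and $\xi_r$ be independent standard Gaussians. Define the ports $a_t$ and the internal nodes $Z_r$ by
$$a_t=\sqrt{v_t}\,g_t,\qquad Y_r=\rho\langle w_r,g\rangle+\xi_r,\qquad Z_r=\sqrt{\theta_{r-1}/\theta_r}\;Y_r+\rho\sum_{s<r}Z_s.$$
This law is nondegenerate and satisfies (J1). The map $Y\mapsto Z$ is triangular and equals $I+O(\rho)$.

*Step 3: the internal nodes in state $J$.* Condition on the inputs. Then $Y_r$ has mean $\rho\sum_{t\notin J}w_{rt}g_t$. The vector $(Y_1,\dots,Y_r)$ has covariance $I+\eta VV^\top$, where $V=(w_{st})_{s\le r,\,t\in J}$. Its determinant is $\det(I+\eta V^\top V)=\theta_r$.

Hence $Y_r$ has variance $\theta_r/\theta_{r-1}$ given the inputs and $Y_1,\dots,Y_{r-1}$. It follows that $Z_r$ has variance exactly one given the inputs and $Z_1,\dots,Z_{r-1}$.

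The conditional covariance above is $I+O(\rho^2)$, so the regression coefficients of $Y_r$ on the earlier $Y_s$ are $O(\rho^2)$. Consequently $Z_r$ has coefficient $\rho+O(\rho^2)$ on each earlier $Z_s$, and coefficient $\rho\sigma_{rt}\sqrt{q_t/n}+O(\rho^2)$ on each input $a_t$.

*Step 4: the outputs.* Given $Y$, the vector $g$ has precision $H_n=\operatorname{diag}(v_t)$ and mean $\rho H_n^{-1}\sum_rw_rY_r$. So, given $Z$, all ports are independent with variance exactly one. The coefficient of $Z_r$ in the mean of $a_t$ is $\rho\sigma_{rt}\sqrt{q_t/n}+O(\rho^2)$. By this independence, conditioning on other ports changes nothing.

Order the nodes as inputs, then $Z_1,\dots,Z_n$, then outputs. Steps 3 and 4 give (J2). In every state, the skeleton consists of all internal–internal and internal–port pairs, and all weights have order $\rho$. This is (J3). $\square$

***Proof of Lemma 1 (Balanced junction).*** The $d$-subsets of $k=2d$ ports are affinely dependent when $d\ge2$, so Lemma 5 does not apply directly. We connect several junctions to which it does apply.

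*Step 1: the parts.* Use a *splitter* for each $t\in\{1,\dots,k\}$, a *selector* for each $x=(x_0,\dots,x_k)\in\{0,1\}^{k+1}$, and a *level* for each $p\in\{1,\dots,2^k\}$. They have the following ports.

- Each selector shares a port of charge $1$ with each level.
- Selector $x$ shares a port of charge $u_{x,t}=2^k+2^{t-1}(1-2x_t)>0$ with splitter $t$.
- Splitter $t$ has one external port, of charge $\sum_xu_{x,t}=2^{2k+1}$.

Let $s\in\{0,1\}^k$ be the indicator of the $d$ desired outputs. Define
$$\operatorname{pos}_s(x)=x_0+\sum_{t=1}^k2^{t-1}(x_t\oplus s_t)=\operatorname{pos}_0(x)+\sum_{t=1}^k2^{t-1}(1-2x_t)s_t .$$
This is an integer between $0$ and $2^k$.

Schedule the parts as follows. Splitters with $s_t=0$ come first, and their external ports are inputs. Selector $x$ runs at time $\operatorname{pos}_s(x)$, and level $p$ runs at time $p-\frac12$. Splitters with $s_t=1$ come last, and their external ports are outputs. Each shared port is an output of the earlier of its two parts and an input of the later one.

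*Step 2: each part satisfies the hypotheses of Lemma 5 as $s$ varies.*

A splitter has two states: its external port alone, or all its other ports. They have the same charge, and two distinct vectors are affinely independent.

Selector $x$ outputs to the levels $p>\operatorname{pos}_s(x)$ and to the splitters with $s_t=1$. Its output charge is
$$2^k-\operatorname{pos}_s(x)+\sum_ts_tu_{x,t}=(d+1)2^k-\operatorname{pos}_0(x),$$
which does not depend on $s$. The map $s\mapsto\operatorname{pos}_s(x)$ is injective. Restricted to the level ports, the selector's states are therefore distinct nested sets, so they are affinely independent.

Level $p$ outputs to the selectors in $E_p\oplus(0,s)$, where $E_p=\{x:\operatorname{pos}_0(x)\ge p\}$. Its output charge is
$$|E_p|=(2^k-p)+(2^k-p+1),$$
which is odd and does not depend on $s$. Every Fourier coefficient $\sum_{x\in E_p}(-1)^{\langle y,x\rangle}$ is then odd, and hence nonzero. Convolution with the indicator of $E_p$ is therefore invertible, so the translates of that indicator are linearly independent.

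*Step 3: gluing.* Realize each part by Lemma 5, with the same $\rho$. Draw all ports independently with their prescribed variances. Then draw the internal nodes of each part from their conditional law given its ports, independently across parts. This defines one law $Q_\rho$, without reference to $s$.

Fix $s$ and run the parts in the scheduled order. Each shared port is generated once, before it is used, so the union of the DAGs is acyclic. By (J1), the conditional density contributed by a part is the density of its internal nodes given its ports, multiplied by the marginal densities of its outputs. The product over all parts is exactly $Q_\rho$ conditioned on the external inputs. This proves (J2).

Property (J1) holds by construction, and (J3) is inherited from the parts. Regard the shared ports as internal nodes, and rescale $\rho$ so that the external charges equal one. $\square$

***Proof of Lemma 2 (Overlap bound).*** Let $\bar\Theta=(\Theta_0+\Theta_1)/2$ and $\bar P=\mathcal N(0,\bar\Theta^{-1})$. Let $\lambda_j$ be the eigenvalues of $\frac12\bar\Theta^{-1/2}(\Theta_1-\Theta_0)\bar\Theta^{-1/2}$. Then
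$$f:=\sum_j\lambda_j^2\le(\alpha+O(\beta))\beta^4/4 .$$
In the corresponding whitened coordinates $g_{nj}$, which are standard Gaussian under $\bar P^{\otimes N}$, put $Z=\frac12\sum_{n,j}\lambda_j(g_{nj}^2-1)$. The log-densities of $P_1^{\otimes N}$ and $P_0^{\otimes N}$ with respect to $\bar P^{\otimes N}$ are
$$\frac N2\sum_j\big[\log(1\pm\lambda_j)\mp\lambda_j\big]\mp Z .$$
For $|x|\le1/2$ we have $\log(1+x)-x\ge-x^2/2-|x|^3$. So both log-densities are at least $-(1+2\sqrt f)Nf/4-|Z|$. Since $\mathbb EZ^2=Nf/2$ under $\bar P^{\otimes N}$, Jensen's inequality bounds the overlap below by
$$\exp\big(-(1+2\sqrt f)Nf/4-\sqrt{Nf/2}\big).\qquad\square$$

***Proof of Lemma 3 (Independent edges).*** The precision matrices for the two directions of an edge differ by $\operatorname{diag}(\beta^2,-\beta^2)$. By Lemma 2 with $\alpha=2$, the overlap of the $N$-sample laws is at least $\omega'=M^{-1+\delta/2}$. As in Step 4 of the proof of Theorem 1(A), erase each edge independently with probability $\omega'$. Given the data and the erased set, the directions of the erased edges are independent and uniform. The success probability is at most
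$$(1-\omega'/2)^{M/4}\le\exp(-M^{\delta/2}/8)\le\delta.\qquad\square$$

### Proofs for Particular Families of Networks

***Proof of Corollary 1 (Cost of depth).*** In the first case, each node has at most $S^L\le M^\delta$ ancestors. Theorem 1(B) gives the upper bound. Lemma 3, whose networks have depth two, gives the lower bound. In the second case, apply both parts of Theorem 1 with $A=M$. $\square$

***Proof of Theorem 2 (Known equivalence class).*** All orientations of disjoint edges are Markov equivalent, so (A) follows from Lemma 3.

For (B), fix a set $W$ and consider the DAGs that are Markov equivalent to $G$ and give each node of $W$ its true parents. Let $\mathcal E_W$ be their common skeleton, with an edge directed exactly when all these DAGs agree on it. This is the interventional essential graph for the targets $\emptyset$ and $\{w\}$, $w\in W$.

We use two facts from [12, Theorems 10 and 18]: $\mathcal E_W$ has no partially directed cycle, and it has no induced subgraph $a\to b-c$. Call the connected components of its undirected part *blocks*. The two facts imply that the blocks can be ordered topologically, that no block contains an arrow, and that all nodes of a block have the same parents outside it. Each node of $W$ is a block by itself.

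The estimator starts from $W=\emptyset$. At each step it chooses, by a fixed rule, a block $\Gamma$ disjoint from $W$ whose set $U$ of outside parents lies in $W$. It selects the $j\in\Gamma$ that minimizes $R_j(U)$, gives it the parent set $U$, and adds it to $W$.

The graph $G[\Gamma]$ is connected. It has no v-structure, because the edges of a v-structure are arrows of $\mathcal E_W$. It therefore has a unique source $i$, since a shortest path between two sources would contain a v-structure. We have $\pi_i=U$, and every other node of $\Gamma$ has a parent in $\Gamma$.

Consider the run that always selects this source. It does not depend on the data, and its sets $W$ are ancestral. At each of its steps, list the pairs $(i,j)$ with $j\in\Gamma\setminus\{i\}$.

We claim that each $j$ is listed at most $S$ times as a second entry. Blocks can only split as $W$ grows. So a later chosen block $\Gamma'$ containing $j$ satisfies $\Gamma'\subseteq\Gamma\setminus\{i\}$. The source of $\Gamma'$ has all of $U$ as parents, and it also has a parent in $\Gamma$. Its parent set $U'$ therefore strictly contains $U$. Whenever $j$ is listed, the current set $U$ is a proper subset of $\pi_j$. This proves the claim.

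The list thus has at most $MS$ pairs. Apply Lemma 4, and apply (6) with $n_0=MS$. By (5) and induction, the estimator follows the run above with probability at least $1-4/M-M^{-\delta/2}\ge1-\delta$. $\square$

***Proof of Corollary 2 (Averaging networks).*** For (A), take $S-1$ roots and let $\bar X$ be their average. Form at least $M/4$ disjoint pairs from the other nodes. Give both nodes of each pair all the roots as parents, and join the two by an edge of uniformly random direction. If $i\to j$, then
$$X_i-\bar X=\varepsilon_i,\qquad X_j-\bar X=\tfrac1S(X_i-\bar X)+\varepsilon_j .$$
After subtracting $\bar X$, the pairs are independent of the roots and of each other. Each is a single edge of weight $1/S$. The depth is three, and Lemma 3 applies.

For (B), all weights are at least $\beta=1/S$. We show that $\kappa=4S$ is admissible. Fix a set $U$ of at most $2S$ nodes. In the equations for $X_U$, repeatedly replace each variable outside $U$ by its own equation. The process ends by acyclicity and yields
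$$X_U=\tilde BX_U+\varepsilon_U+\zeta ,$$
where $\zeta$ depends only on noise terms outside $U$. The matrix $\tilde B$ is strictly triangular and nonnegative. Its row sums are at most one, since no substitution increases them. Hence
$$\Sigma_{UU}\succeq(I-\tilde B)^{-1}(I-\tilde B)^{-\top},\qquad\|I-\tilde B\|^2\le\|I-\tilde B\|_F^2\le2|U|\le4S.$$
So $\kappa=4S$ is admissible, and $(S+\kappa)\beta^2=5/S$. Theorem 1(B) applies once $C'\ge5C$. $\square$
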